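# Mixing criteria for invertible linear processes with non-regular log-concave innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study causal linear processes with a bounded and boundedly invertible transfer function and i.i.d. log-concave innovation scores, whose Fisher information may be infinite. Under an endpoint condition on the density, which excludes jumps, a scalar or vector process is α-mixing if and only if it is ρ-mixing, and if and only if a weighted Hankel matrix of its autoregressive coefficients is compact. Under the same condition we find the exact order of the ρ-mixing coefficient whenever this matrix is bounded, also for Hilbert-space-valued processes. For densities with a jump, such as the uniform and the exponential, the necessary conditions remain valid, and they become sufficient for α-mixing after logarithmic weights are inserted. Examples and an application to kernel M-estimation are given.

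## 1. Introduction

Kernel methods for dependent functional data are usually analysed under a strong mixing hypothesis. See Masry (2005) for the Nadaraya–Watson estimator and Chen and Zhang (2009) for M-estimators. Chen and Zhang point out that the hypothesis is hard to verify. Their first example is a multivariate moving average with exponentially decreasing coefficients and, for instance, normal, exponential or uniform innovations. One would like to know which processes built on such innovations are mixing when the coefficients decrease slowly or the observations are curves.

We consider the following model. Let \(\mathbb K\) be \(\{1,\dots,q\}\) or \(\{1,2,\dots\}\), let \(\xi_{t,k}\) (\(t\in\mathbb Z\), \(k\in\mathbb K\)) be i.i.d., and write \(\xi_t=(\xi_{t,k})_k\). For operators \(A_j\) on \(\ell^2(\mathbb K)\), put
\[
\zeta_t=\sum_{j\ge0}A_j\xi_{t-j},\qquad X_t=\sum_{k\in\mathbb K}c_k\zeta_{t,k}e_k. \tag{1.1}
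\]
The first series is understood coordinatewise in \(L^2\). The \(e_k\) are orthonormal in a Hilbert space, \(c_k\neq0\) and \(\sum c_k^2<\infty\).

For Gaussian processes, α-mixing and ρ-mixing are equivalent (Kolmogorov and Rozanov, 1960). They were characterized by Helson and Sarason (1967) in the scalar case and by Treil and Volberg (1999) in the vector case; Peller (2003) describes the link with Hankel operators.

For other innovations, Gorodetskii (1977), Withers (1981) and Pham and Tran (1985) gave sufficient conditions. These involve only the moduli of the coefficients, and for coefficients of order \(j^{-\gamma}\) they require at least \(\gamma>3/2\). Some smoothness of the innovation law is needed (Andrews, 1984). Sufficient conditions for functional autoregressions are given by Allam and Mourid (2002) and Suzuki and Terada (2026).

We know of no necessary and sufficient condition for α-mixing of (1.1) when the density has infinite Fisher information. This is the case for the uniform, exponential and triangular laws, and for gamma laws with shape at most 2. Here the Gaussian criterion is false, because an innovation near the edge of its support transmits an unusually large amount of information about the past.

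In the scalar case our answer is as follows. Write \(\sum_{j\ge0}B_j\zeta_{t-j}=\xi_t\) and \(\beta_t^2=\sum_{j\ge t}B_j^2\), and let \(J(\tau)\) be the truncated Fisher information defined in (2.1). Under assumptions A1–A3 below, the process is α-mixing exactly when
\[
\big(J(\beta_t)^{1/2}B_{t+l}\big)_{t\ge1,\ l\ge0}
\]
is a compact matrix. The weights depend on the coefficients, so the criterion is nonlinear. Densities with a jump do not satisfy A3. For them a logarithmic gap remains between our necessary and sufficient conditions, but the results still show that the classical threshold \(3/2\) is sharp for uniform and exponential innovations.

The main step is a dimension-free bound on a maximal correlation. For additive Gaussian noise, Klartag and Ordentlich (2024) bound maximal correlation by means of the Poincaré constant. We reveal the past at finer and finer resolutions, a discrete variant of the stochastic localization of Eldan (2013). The unrevealed part of the past is then used to smooth the future. For this we share a shift among independent summands, as in the inequalities of Stam (1959) and Zamir (1998), but with shares that depend on which innovations lie near an edge.

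Section 2 states the assumptions and results, and Section 3 contains the proofs. Section 4 gives examples and the application to M-estimation. Three lemmas are proved in the Appendix.

## 2. Assumptions and main results

Let \(\mathcal P_n=\sigma(X_s,\,s\le1-n)\) and \(\mathcal F=\sigma(X_t,\,t\ge1)\). The mixing coefficients are
\[
\alpha(n)=\sup_{E\in\mathcal P_n,\,E'\in\mathcal F}|P(EE')-P(E)P(E')|,\qquad
\rho(n)=\sup_{Z\in L^2(\mathcal P_n),\,Z'\in L^2(\mathcal F)}|\mathrm{Corr}(Z,Z')|.
\]
One always has \(4\alpha(n)\le\rho(n)\).

Let \(\mathcal L\) be the class of log-concave densities that equal \(1/2\) at their median \(x_0\). Every log-concave density belongs to \(\mathcal L\) after a change of scale, which does not affect mixing. Let \(\xi\) have density \(f\in\mathcal L\) and distribution function \(F\). Define the Mills ratio by \(d=\min(F,1-F)/f\) in the interior of the support and \(d=0\) elsewhere. Put
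\[
N(s)=P(d(\xi)\le s),\qquad J(\tau)=E\big[\max\{\tau,d(\xi)\}^{-2}\big]\quad(0<\tau\le1), \tag{2.1}
\]
and \(J(\tau)=1\) for \(\tau>1\). The points *beyond* \(x\) are those of \([x,\infty)\) if \(x>x_0\), and those of \((-\infty,x]\) if \(x<x_0\). At \(x_0\) either half-line may be taken.

**A1.** The \(\xi_{t,k}\) are i.i.d. with mean zero and density \(f\in\mathcal L\).

**A2.** \(A_0=I\), and both \(A(z)=\sum A_jz^j\) and \(B(z)=A(z)^{-1}=\sum B_jz^j\) are bounded analytic operator functions in the unit disc.

**A3.** There is \(\ell<\infty\) such that \(d(x)\,E[1/d(\xi)\mid\xi\text{ is beyond }x]\le\ell\) for all \(x\) in the interior of the support.

**Remark 1.** To the right of the median, A3 reads \(\int_x^\infty f^2/(1-F)\le\ell f(x)\). It therefore holds if \(\liminf|f'|d/f>0\) at both ends of the support. This covers the normal, logistic, Laplace and triangular laws, gamma and Weibull laws with shape greater than 1, and beta laws with both parameters greater than 1. It fails if \(f\) has a jump.

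For a gamma law with shape \(p\ge1\), or a beta law with smaller parameter \(p\ge1\), we have \(N(s)\asymp s^p\). Hence, as \(\tau\to0\),
\[
J(\tau)\asymp\tau^{p-2}\ \ (p<2),\qquad J(\tau)\asymp\log(1/\tau)\ \ (p=2),\qquad J(\tau)\asymp1\ \ (p>2). \tag{2.2}
\]
These orders are familiar from non-regular location problems (Ibragimov and Has'minskii, 1981).

Let \(\mathcal R=\{(t,k):t\ge1\}\), \(\mathcal C=\{(s,k):s\le0\}\) and \(U=(\xi_j)_{j\in\mathcal C}\). For \(i=(t,k)\in\mathcal R\), define \(b_i,g_i\in\ell^2(\mathcal C)\) as follows. Their blocks at time \(-l\) are the \(k\)th rows of
\[
B_{t+l}\qquad\text{and}\qquad-\sum_{m=0}^lB_{t+m}A_{l-m},
\]
respectively. Write \(\tau_i=|g_i|\), and let \(\Pi_n\) be the projection of \(\ell^2(\mathcal C)\) onto the times \(s\le1-n\). Omitting zero vectors here and below, put
\[
M=\sum_{i\in\mathcal R}J(\tau_i)\,g_i\otimes g_i,\qquad\lambda(n)=\|\Pi_nM\Pi_n\|^{1/2}.
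\]
The quadratic form \(M\) may be unbounded.

**Theorem 1.** *Suppose that A1–A3 hold and that \(M\) is bounded. Put \(\Lambda=(1+\|M\|)^{1/2}\). Then, for every \(n\ge1\) and \(\kappa>2\),*
\[
c\,\lambda(n)/\Lambda\le\rho(n)\le C\Lambda\,\lambda(n),\qquad\alpha(n)\ge c_\kappa\big(\lambda(n)/\Lambda\big)^\kappa. \tag{2.3}
\]
*The positive constants depend only on \(f\) and, for \(c_\kappa\), on \(\kappa\). In particular, α-mixing, ρ-mixing and \(\lambda(n)\to0\) are equivalent. The two lower bounds hold without A3.*

For scalar and vector processes, boundedness need not be assumed.

**Theorem 2.** *Suppose that A1–A3 hold and that \(\mathbb K\) is finite. The following are equivalent:*

*(i) \(\{X_t\}\) is α-mixing;*

*(ii) \(\{X_t\}\) is ρ-mixing;*

*(iii) the weighted Hankel matrix \(\mathbf H\) with rows \(J(|b_i|)^{1/2}b_i\), \(i\in\mathcal R\), is a compact operator.*

*The implication (i) ⇒ (iii) holds without A3.*

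The last result allows jumps. For \(i=(s,k)\) write \(|i|=|s|+k\), and put
\[
L_i^\sharp=\log(1+|i|)+\tau_i^{-2}\sum_{j\in\mathcal C}g_{ij}^2\log(1+|j|),\qquad M^\sharp=\sum_{i\in\mathcal R}L_i^\sharp J(\tau_i)\,g_i\otimes g_i.
\]

**Theorem 3.** *Suppose that A1 and A2 hold, that every \(L_i^\sharp\) is finite, and that \(M^\sharp\) is bounded. Put \(\lambda^\sharp(n)=\|\Pi_nM^\sharp\Pi_n\|^{1/2}\). Then*
\[
\alpha(n)\le C\lambda^\sharp(n)\log\big(2+1/\lambda^\sharp(n)\big),
\]
*where \(C\) does not depend on \(n\), and the right side is read as 0 if \(\lambda^\sharp(n)=0\). In particular, the process is α-mixing if \(M^\sharp\) is compact.*

**Remark 2.** If \(J\) is bounded, the weights play no role and the criterion is the same as for Gaussian innovations. The upper bound then follows directly from the Poincaré and Cramér–Rao inequalities. The substance of the theorems is the case of unbounded \(J\). Example 4 shows that A3 cannot be dropped from Theorem 1, and that \(M^\sharp\) cannot be replaced by \(M\) in Theorem 3.

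## 3. Proofs of the main results

We first reformulate the problem. By A2, multiplication by \(A(z)^{\mathsf T}\) defines a bounded invertible operator \(\mathbf A\) on \(\ell^2(\mathcal C)\). It converts the coefficients of a linear form in the past \(\zeta\)'s into its coefficients in the past \(\xi\)'s. Hence, up to null sets, \(\mathcal P_n=\sigma(\xi_s,\,s\le1-n)\). Also \(g_i=-\mathbf Ab_i\).

The variables \(V_t=\sum_{j=0}^{t-1}B_j\zeta_{t-j}\), \(t\ge1\), generate \(\mathcal F\), because \(B_0=I\). Since \(B(z)A(z)=I\), their coordinates are
\[
V_i=\xi_i+\langle g_i,U\rangle,\qquad i\in\mathcal R. \tag{3.1}
\]
We prove two inequalities for arbitrary systems of the form (3.1). We call the elements of \(\mathcal R\) rows and those of \(\mathcal C\) columns, and \(G\) is the matrix with rows \(g_i\). For \(\mathcal D\subset\mathcal C\), let \(\Pi\) be the corresponding projection and \(U_{\mathcal D}=(\xi_j)_{j\in\mathcal D}\). The constants \(c,C\) may change from line to line.

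We use Cheeger's inequality in the following form (see Bobkov and Houdré, 1997). If a density \(\mu\) satisfies
\[
\min\Big\{\int_{-\infty}^x\mu,\ \int_x^\infty\mu\Big\}\le r\mu(x)\quad\text{a.e.}, \tag{3.2}
\]
then \(\mathrm{Var}_\mu\varphi\le4r^2E_\mu\varphi'^2\) for Lipschitz \(\varphi\). This Poincaré inequality passes to product measures with the same constant. By Lemma 1, every \(f\in\mathcal L\) satisfies (3.2) with \(r=1\).

**Proposition 1.** *Let \(\mathcal R\) and \(\mathcal C\) be finite. Let the \(\xi_i\), \(i\in\mathcal R\cup\mathcal C\), be independent, with densities \(f_i\in\mathcal L\) that satisfy A3 with constants \(\ell_i\ge1\). Suppose their functions (2.1) satisfy \(J_i\le J\). Put*
\[
L_i=\ell_i+\tau_i^{-2}\sum_jg_{ij}^2\ell_j,\qquad M_\ell=\sum_{i\in\mathcal R}L_iJ(\tau_i)\,g_i\otimes g_i.
\]
*Then, with an absolute constant \(C\), the maximal correlation satisfies*
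\[
\rho(U_{\mathcal D},V)^2\le C(1+\|M_\ell\|)\,\|\Pi M_\ell\Pi\|.
\]

**Proof.** Fix a smooth compactly supported function \(\Phi\) on \(\mathbb R^{\mathcal R}\).

*Step 1: a Fisher information bound.* Let \(0<r\le1\) and \(\sigma_j=\min(d_j,r)\). Suppose that each column density \(f_j\) is replaced by a density \(\mu_j\) with the same support, positive and locally Lipschitz in its interior. Suppose that, for \(0<s<r\) and with \(\sigma_j\) evaluated at \(U_j\) in the last two conditions,
\[
|\mu_j'|\le\frac{11\mu_j}{\sigma_j},\qquad P(\sigma_j\le s)\le\frac{6s}r,\qquad sE[\sigma_j^{-1};\sigma_j\le s]\le\frac{6\ell_js}r. \tag{3.3}
\]
We claim that, for every \(h\in\mathbb R^{\mathcal C}\),
\[
\big|E\langle\nabla\Phi(V),Gh\rangle\big|^2\le\frac Cr(1+\|M_\ell\|)\,\langle h,M_\ell h\rangle\,E\Phi(V)^2. \tag{3.4}
\]

Let \(\theta=c_0/(1+\|M_\ell\|)\), where \(c_0\le1/4\) is a small absolute constant. For columns \(j\) and nonzero rows \(i\), put
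\[
n_j=r\ell_j^{-1/2},\qquad\Sigma=\mathrm{diag}(n_j),\qquad n_i=|\Sigma g_i|.
\]
For both kinds of index put \(x_i=\theta n_i\ell_i^{-1/2}\).

For a row, \(\tau_i^2\le\|M_\ell\|\), so \(x_i\le\theta\tau_i\le1/2\). The Cauchy–Schwarz inequality gives \(n_i\ge r\tau_iL_i^{-1/2}\), and so \(x_i\ge\theta r\tau_i/L_i\). By Lemma 1(c),
\[
J(x_i)\le\frac{5L_iJ(\tau_i)}{\theta r}. \tag{3.5}
\]

Apply Lemma 2 independently to each variable, with threshold \(x_i\), using \(\sigma_j\) for columns and \(d_i\) for rows. This gives labels \(S_i\), conditional Fisher informations \(I_i\) and weights \(\omega_i\).

For a column, (3.3) gives \(E(\sigma_j+u)^{-2}\le C/(ru)\) for \(u>0\). As \(x_j=\theta r/\ell_j\), we get, for \(0<q\le1\),
\[
E\frac{n_j^2I_j}{(1+q\omega_j)^2}\le\frac C{\theta q},\qquad E\omega_j\le C\theta.
\]
For a row, Lemma 1(c) and (d) give
\[
E\frac{n_i^2I_i}{(1+q\omega_i)^2}\le\frac{Cn_i^2J(x_i)}q,\qquad E\omega_i\le\ell_iN_i(2x_i)\le4\theta^2n_i^2J(x_i).
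\]

We now use Lemma 3, with \(n_i^2I_i\) in place of \(I_i\). With a large absolute constant \(C_1\), take:

- for a column, \(a_j\) the \(j\)th coordinate vector, \(c_j=0\) and \(p_j=C_1/\theta\);
- for a row, \(a_i=\Sigma g_i/n_i\), \(c_i=\langle g_i,h\rangle/n_i\) and \(p_i=C_1n_i^2J(x_i)\).

Then \(E\omega_i\le\eta p_i\) for all indices, with \(\eta=C\theta^2\). By (3.5) and \(\|\Sigma\|\le r\),
\[
\Big\|\sum_{i}p_i\,a_i\otimes a_i\Big\|\le\frac{C(1+\|M_\ell\|)}\theta.
\]
So Lemma 3 applies if \(c_0\) is small. Let \(y\) be the vector it provides, which is a function of the labels. Put \(v=\Sigma y\) and \(u=G(h-v)\). Then
\[
E\Big[\sum_{j\in\mathcal C}I_jv_j^2+\sum_{i\in\mathcal R}I_iu_i^2\Big]\le C\sum_{i\in\mathcal R}J(x_i)\langle g_i,h\rangle^2\le\frac C{\theta r}\langle h,M_\ell h\rangle. \tag{3.6}
\]

Since \(Gh=u+Gv\), the quantity \(\langle\nabla\Phi(V),Gh\rangle\) is the derivative of \(\Phi(V)\) when the row variables move in direction \(u\) and the column variables in direction \(v\). Condition on the labels and integrate by parts. The scores are conditionally independent and centred, with variances \(I_i\). The Cauchy–Schwarz inequality and (3.6) give (3.4).

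*Step 2: observing one column at increasing resolution.* Fix \(j\in\mathcal D\) and suppress this index. Let \(r_k=4^{-k}\), and let \(\pi_k\) be the nearest-point map onto the closed interval \(T_k=\{d\ge r_k\}\). With independent standard Laplace variables \(E_k\), put
\[
W_k=\pi_k(U)+r_kE_k/3,\qquad k\ge1.
\]
Then \(W_k\to U\) a.s. Given \(W_l=w_l\) for \(l\le k\), the density of \(U\) is
\[
\mu(x)\propto f(x)\exp\Big\{-3\sum_{l\le k}|w_l-\pi_l(x)|/r_l\Big\}.
\]
Write \(r=r_k\). Outside \(T_k\), the density \(\mu\) is a constant multiple of \(f\) on each side. On \(T_k\), the factor \(f\) contributes at most \(1/r\) to \(|(\log\mu)'|\), and the terms with \(l<k\) together contribute at most \(1/r\). The last term contributes \(\pm3/r\). Therefore, a.e. on \(T_k\):

- \(|\mu'|\le5\mu/r\);
- \(\mu'\le-\mu/r\) to the right of \(\pi_k(w_k)\);
- \(\mu'\ge\mu/r\) to the left of \(\pi_k(w_k)\).

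At and after the right endpoint of \(T_k\), we have \(\int_x^\infty\mu=d(x)\mu(x)\le r\mu(x)\). Integrating \(\mu\le-r\mu'\) extends this bound to all \(x\ge\pi_k(w_k)\), also when that endpoint is infinite. The left side is symmetric. Thus \(\mu\) satisfies (3.2).

With \(\sigma=\min(d,r)\) and \(s<r\), Lemma 1(a), (b) and (d) also give
\[
|\mu'|\le\frac{5\mu}\sigma,\qquad P_\mu(\sigma\le s)\le\frac{2s}r,\qquad sE_\mu[\sigma^{-1};\sigma\le s]\le\frac{2\ell s}r. \tag{3.7}
\]
The original density \(f\) satisfies (3.7) as well.

For almost every \(w_k\) we have \(\partial\mu/\partial w_k=\phi\mu\), where \(|\phi|\le6/r\) and \(\int\phi\mu=0\). Put \(\nu(x)=\int_x^\infty\phi\mu\). Then \(|\nu'|\le6\mu/r\), and (3.2) gives \(|\nu|\le6\mu\). So the functions \(\mu^\pm=\mu/2\pm\nu/24\) lie between \(\mu/4\) and \(3\mu/4\).

Introduce a sign \(\chi\) by \(P(\chi=\pm1,\,U\in dx)=\mu^\pm(x)\,dx\). By (3.7), both conditional densities of \(U\) given \(\chi\) satisfy (3.3). For smooth bounded \(\varphi\) with bounded derivative,
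\[
\frac\partial{\partial w_k}\int\varphi\mu=\int\varphi'\nu=12\,E[\chi\varphi'(U)]. \tag{3.8}
\]

*Step 3: summing over resolutions.* Carry out Step 2 independently for all \(j\in\mathcal D\), and let \(W_k\) now denote the resulting vector. Let \(E^{(k)}\) be conditional expectation given \(W_1,\dots,W_k\), and put \(Z_k=E^{(k)}\Phi(V)\). This is a Lipschitz function of \(W_k\).

For a unit vector \(e\) supported in \(\mathcal D\), (3.8) gives
\[
\langle e,\nabla_{w_k}Z_k\rangle=12\,E^{(k)}\langle\nabla\Phi(V),Gh\rangle,\qquad h_j=\chi_je_j.
\]
Given the signs, \(h\) is a fixed unit vector supported in \(\mathcal D\), the variables are independent, and all column densities satisfy (3.3). Applying (3.4) and averaging over the signs,
\[
|\nabla_{w_k}Z_k|^2\le\frac C{r_k}(1+\|M_\ell\|)\,\|\Pi M_\ell\Pi\|\,E^{(k)}\Phi(V)^2.
\]

Given \(W_1,\dots,W_{k-1}\), the coordinates of \(W_k\) are independent. Each has Poincaré constant at most \(4r_{k-1}^2+4r_k^2/9\le65r_k^2\), because \(\pi_k\) is 1-Lipschitz. The martingale \(Z_k\) converges to \(E[\Phi(V)\mid U_{\mathcal D}]\). Therefore
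\[
\mathrm{Var}\,E[\Phi(V)\mid U_{\mathcal D}]=\sum_{k\ge1}E(Z_k-Z_{k-1})^2\le C(1+\|M_\ell\|)\,\|\Pi M_\ell\Pi\|\,E\Phi(V)^2\sum_{k\ge1}r_k.
\]
The variables \(\Phi(V)\) are dense in \(L^2(\sigma(V))\), and the proposition follows. □

**Proposition 2.** *Let \(\mathcal R\) be finite and \(\mathcal C\) countable, and let the variables in (3.1) satisfy A1. Put \(\Delta^2=\|\Pi M\Pi\|/(1+\|M\|)\). Then \(\rho(U_{\mathcal D},V)\ge c\Delta\), and \(\alpha(U_{\mathcal D},V)\ge c_\kappa\Delta^\kappa\) for every \(\kappa>2\).*

**Proof.** For \(\delta>0\) put
\[
D(x)=\max\{\min(\delta,1),d(x)\},\qquad\varphi(x)=x+\mathrm{sign}(x-x_0)\big(1/D(x)-1\big),
\]
and \(m(z)=E\varphi(\xi+z)\). Lemma 1(a) gives
\[
ED(\xi)^{-2}=J(\delta),\qquad1\le\varphi'\le3D^{-2},\qquad D(x+z)^{-1}\le(1+2|z|/\delta)D(x)^{-1}.
\]
Wherever \(D'\ne0\) we have \(f=\min(F,1-F)/D\). Integration by parts on each side of \(x_0\) therefore gives
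\[
m'(0)=1+\tfrac12\big(J(\delta)-1\big)\ge\tfrac12J(\delta). \tag{3.9}
\]

On \(\{d>\delta\}\) we have \(|f'|\le f/\delta\). For \(\delta<1\), the total variation of \(f\) on \(\{d\le\delta\}\), including jumps, is at most \(4N(\delta)/\delta\), by unimodality and Lemma 1(a). Hence \(\int D^{-2}|df|\le5J(\delta)/\delta\). Moreover \(|m''(z)|\le\int\varphi'(x+z)\,|df|(x)\) a.e., and \(m''=0\) if \(\delta\ge1\). Altogether,
\[
\mathrm{Var}\,\varphi(\xi+z)+|m'(z)|+\delta|m''(z)|\le C(1+|z|/\delta)^2J(\delta). \tag{3.10}
\]

Let \(R\ge1\) be a constant to be chosen. For row \(i\) use \(\delta=R\tau_i\), and write \(\varphi_i,m_i\) for the resulting functions and \(J_i=J(R\tau_i)\). Put \(M_R=\sum J_i\,g_i\otimes g_i\). By Lemma 1(c), \(M/(5R)\le M_R\le M\).

We may assume \(\lambda^2:=\|\Pi M_R\Pi\|>0\). Let \(w\) be a corresponding unit eigenvector, supported in \(\mathcal D\). Define
\[
c_i=\langle g_i,w\rangle,\qquad Z_i=\langle g_i,U\rangle,\qquad\Psi=\sum_ic_i\varphi_i(V_i).
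\]
Then \(\sum J_ic_i^2=\lambda^2\).

By the Marcinkiewicz–Zygmund inequality, \(\|\langle a,U\rangle\|_q\le C_q|a|\) for all \(q<\infty\). Taylor's formula in the variable \(U_j\), together with (3.9) and (3.10), gives
\[
E[U_jm_i(Z_i)]=E\xi^2\,g_{ij}\,Em_i'(Z_i)+O\Big(\frac{J_ig_{ij}^2}{R\tau_i}\Big),\qquad Em_i'(Z_i)\ge J_i\Big(\frac12-\frac CR\Big).
\]
Two applications of the Cauchy–Schwarz inequality give
\[
\sum_iJ_i|c_i|\sum_j\frac{|w_j|g_{ij}^2}{\tau_i}\le\lambda\Big(\sum_jw_j^2(M_R)_{jj}\Big)^{1/2}\le\lambda^2.
\]
Choosing \(R\) large, depending only on \(f\), we obtain \(\mathrm{Cov}(\langle w,U\rangle,\Psi)\ge c\lambda^2\).

Next condition on \(U\), and use (3.10) and the Poincaré inequality:
\[
\mathrm{Var}\,\Psi\le C\lambda^2+4E\Big|\sum_ic_im_i'(Z_i)g_i\Big|^2\le C\lambda^2+4\|M_R\|\sum_i\frac{c_i^2Em_i'(Z_i)^2}{J_i}\le C(1+\|M\|)\lambda^2.
\]
This proves the bound for \(\rho\). The bound for \(\alpha\) follows, on taking \(1/2-1/q=1/\kappa\), from Davydov's inequality (Hall and Heyde, 1980, Corollary A.2):
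\[
|\mathrm{Cov}(\langle w,U\rangle,\Psi)|\le8\alpha^{1/2-1/q}\|\langle w,U\rangle\|_q\,\|\Psi-E\Psi\|_2.\qquad\square
\]

**Proof of Theorem 1.** Take \(\mathcal D=\{(s,k):s\le1-n\}\). For the lower bounds, apply Proposition 2 to finite sets of rows increasing to \(\mathcal R\).

For the upper bound, it suffices to consider bounded continuous functions of finitely many coordinates of \(U_{\mathcal D}\) and of \(V\). Keep only the rows involved, which decreases \(M\). Then restrict the columns to finite sets increasing to \(\mathcal C\). The truncated vectors \(V\) converge in \(L^2\), and the associated operators converge in norm because \(J\) is continuous. Proposition 1, with \(M_\ell=2\ell M\), gives the result in the limit. □

**Proof of Theorem 2.** Since \(g_i=-\mathbf Ab_i\), we have \(\tau_i\asymp|b_i|\), and so \(J(\tau_i)\asymp J(|b_i|)\). Let \(Q\) be the matrix with rows \(J(\tau_i)^{1/2}g_i\), so that \(M=Q^*Q\). Then \(\mathbf H\) is compact if and only if \(Q\) is. In that case \(\lambda(n)\to0\), and Theorem 1 gives (ii). Clearly (ii) implies (i).

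Suppose that \(Q\) is not compact, possibly because it is unbounded. We first show that its columns are square summable. Fix \(k\) and put \(\beta_t=|b_{(t,k)}|\), which decreases to zero. Since \(J\) is nonincreasing and \(J(\tau)\le1+5/\tau\), the rows \((t,k)\) contribute at most
\[
\sum_tJ(\beta_t)(\beta_t^2-\beta_{t+1}^2)\le\beta_1^2+10\beta_1
\]
to the squared norm of any column of \(\mathbf H\). Up to bounded row factors, each column of \(Q\) is a finite linear combination of columns of \(\mathbf H\), so it is square summable too.

There is \(\delta\in(0,1)\) such that, for every \(m\), the rows of \(Q\) with \(t>m\) form a matrix of norm greater than \(\delta\). Otherwise \(Q\) would be a norm limit of finite-rank operators. The lengths of the rows tend to zero. For large \(m\), adding such rows one at a time therefore produces a matrix \(Q_m\) with finitely many rows and \(\delta/2\le\|Q_m\|\le\delta\).

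Fix \(n\). The projection \(I-\Pi_n\) involves finitely many columns, so \(\|Q_m(I-\Pi_n)\|\to0\). Thus \(\|Q_m\Pi_n\|\ge\delta/4\) for large \(m\). Proposition 2 gives \(\alpha(n)\ge c\delta^3\) for every \(n\), so (i) fails. This argument does not use A3. □

**Proof of Theorem 3.** For \(0<\varepsilon\le1\), define \(f_\varepsilon\) by keeping \(f\) on the interval \(\{d\ge\varepsilon\}\). Beyond each finite endpoint \(x^*\) of this interval, put \(f_\varepsilon(x)=f(x^*)e^{-|x-x^*|/\varepsilon}\). This preserves the mass of each tail. By Lemma 1(a) it also preserves log-concavity, so \(f_\varepsilon\in\mathcal L\).

The total variation distance from \(f\) is at most \(N(\varepsilon)\le2\varepsilon\). The new Mills ratio is distributed as \(\max(d(\xi),\varepsilon)\), so \(J_\varepsilon\le J\). Integrating the bound of Lemma 1(b) over \(s\ge\varepsilon\) shows that \(f_\varepsilon\) satisfies A3 with \(\ell=1+2\log(1/\varepsilon)\).

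Pass to a finite system as in the proof of Theorem 1. Replace the density of \(\xi_i\) by \(f_{\varepsilon_i}\), where \(\varepsilon_i=\varepsilon(1+|i|)^{-3}\). This changes the coefficient \(\alpha\) by at most \(C\sum_i\varepsilon_i\le C\varepsilon\). Also \(\ell_i\le C\log(e/\varepsilon)\log(1+|i|)\). Applying Proposition 1 and passing to the limit,
\[
\alpha(n)\le C\varepsilon+C\log(e/\varepsilon)(1+\|M^\sharp\|)^{1/2}\lambda^\sharp(n).
\]
Take \(\varepsilon=\min(1,\lambda^\sharp(n))\), or let \(\varepsilon\to0\) if \(\lambda^\sharp(n)=0\). □

## 4. Examples and an application to M-estimation

**Example 1 (the critical exponent).** Consider the scalar model \(\zeta_t=\sum_{j\ge1}\theta_j\zeta_{t-j}+\xi_t\), where \(0<\theta_j\asymp j^{-\gamma}\) and \(\Theta=\sum\theta_j<1\), so that \(\gamma>1\). Let \(\xi\) be a centred gamma variable with shape \(p\ge1\), or a centred beta variable with smaller parameter \(p\ge1\). Then
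\[
\{\zeta_t\}\text{ is α-mixing}\iff\gamma>\frac12+\frac1p. \tag{4.1}
\]
When this holds and \(p>1\),
\[
\rho(n)^2\asymp
\begin{cases}
n^{1-p(\gamma-1/2)},&1<p<2,\\
n^{2-2\gamma}\log n,&p=2,\\
n^{2-2\gamma},&p>2.
\end{cases}
\]
Uniform and exponential innovations have \(p=1\), so their threshold is exactly \(3/2\). Gaussian innovations give mixing for every \(\gamma>1\).

To prove this, expand \(A(z)\) in convolution powers of \((\theta_j)\). This gives \(A_j\le C\sum_mm\Theta^{m-1}(j/m)^{-\gamma}\le Cj^{-\gamma}\). The entry of \(g_t\) at time \(-l\) lies between \(\theta_{t+l}\) and \(A_{t+l}\), so it has order \((t+l)^{-\gamma}\). Hence \(\tau_t\asymp t^{1/2-\gamma}\).

Bounding the norm below by the block \(n\le t,l\le2n\) and above by the trace,
\[
cn^{2-2\gamma}J(n^{1/2-\gamma})\le\lambda(n)^2\le C\sum_{t\ge1}J(t^{1/2-\gamma})(t+n)^{1-2\gamma}.
\]
By (2.2), the left side stays away from zero if \(\gamma\le1/2+1/p\), and Theorem 2 excludes mixing. Otherwise the two sides have the same order, and Theorem 1 applies when \(p>1\). When \(p=1\) and \(\gamma>3/2\), we have \(L_t^\sharp\le C\log(1+t)\). Then \(M^\sharp\) has finite trace and Theorem 3 applies.

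**Example 2 (the signs matter).** Now take \(\theta_j=c\,\epsilon_jj^{-\gamma}\), where the \(\epsilon_j=\pm1\) are Rudin–Shapiro signs and \(c>0\) is small, depending on \(\gamma\). Then the process is α-mixing for every \(\gamma>1/2\) and every log-concave innovation law.

Indeed, \(\sup_{|z|\le1}|\sum_{j\le m}\epsilon_jz^j|\le C\sqrt m\) (Rudin, 1959). Put \(a=\gamma-1/2\). Partial summation gives \(\|\sum_{j\ge m}\theta_jz^j\|_\infty\le Cc\,m^{-a}\). So A2 holds, \(\tau_t\asymp t^{-a}\) and \(J(\tau_t)\le Ct^a\). The Hankel matrix with rows \(b_t\), \(t\ge m\), has norm at most \(Cm^{-a}\).

Truncating both \(B(z)\) and the Neumann series for \(1/B(z)\) approximates \(A(z)\) uniformly, within \(Cm^{-a/2}\), by a polynomial of degree at most \(m/2\). Hence the entries of \(g_t\) with \(l>m\) have squared norm at most \(Cm^{-a}\), uniformly in \(t\). Splitting at \(l=t^3\) gives \(L_t^\sharp\le C\log(1+t)\).

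The rows \(m\le t<2m\) thus contribute to \(M^\sharp\) a finite-rank operator of norm at most \(Cm^{-a}\log(1+m)\). Summing over dyadic \(m\) shows that \(M^\sharp\) is compact, and Theorem 3 applies.

**Example 3 (functional autoregression).** Let \(\mathbb K\) be infinite and \(\zeta_t=A\zeta_{t-1}+\xi_t\), where \(A\) has spectral radius less than one. Let \(D\) be the diagonal matrix whose \(k\)th entry is \(J\) of the length of the \(k\)th row of \(A\). Only the rows \(g_{(1,k)}\) can be nonzero, and \(I\le\sum_lA^lA^{*l}\le CI\). If A1 and A3 hold and \(D^{1/2}A\) is bounded, Theorem 1 gives
\[
\rho(n)\asymp\|D^{1/2}A^n\|,
\]
so mixing is geometric. For normal scores, \(D^{1/2}A\) is always bounded.

For exponential or uniform scores, exponentially decreasing coefficients do not suffice. Partition \(\mathbb K\) into infinite sets \(T_j\), \(j\in\mathbb K\). Choose \(u_k>0\) with \(\sum_ku_k^2<1\) and \(\sum_{k\in T_j}u_k=\infty\) for every \(j\). Let
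\[
\zeta_{t,k}=u_k\zeta_{t-1,j}+\xi_{t,k},\qquad k\in T_j.
\]
Here \(A\) is a Hilbert–Schmidt operator of norm less than one. If \(x_-\) is the left endpoint of the support, the Borel–Cantelli lemma gives
\[
\inf_{k\in T_j}(\zeta_{t,k}-x_-)/u_k=\zeta_{t-1,j}\quad\text{a.s.}
\]
Thus \(X_n\) determines \(X_0\), and \(\alpha(n)=1/4\) for all \(n\). The first example of Chen and Zhang (2009) therefore does not extend to curves for these two laws.

**Example 4 (A3 cannot be dropped).** Let \(\xi\) be exponential or uniform. Divide \(\mathbb K\) into blocks. The \(m\)th block has indices \(k,k'\) for \(1\le k\le N_m\), and one more index \(*\). In this block put
\[
\zeta_{t,k}=\xi_{t,k}+m^{-1}\big(\xi_{t-m,k'}+N_m^{-1/2}\xi_{t-m,*}\big),
\]
and let \(\zeta=\xi\) in the other coordinates. Then \(A(z)-I\) is bounded and has square zero, so A2 holds. The \(m\)th block contributes to \(M\) an orthogonal summand of norm at most \(10/m\), supported on the times \(s\ge1-m\). Hence \(\lambda(n)^2\le10/n\), whatever the \(N_m\).

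The density of \(Z=\xi+\xi'/m\), with \(\xi'\) an independent copy of \(\xi\), vanishes linearly at its left endpoint. So \(Z\) has infinite Fisher information. By the variational formula for this information (Huber, 1981), there is a smooth compactly supported \(\varphi\) with \(E\varphi'(Z)=1\) and \(E\varphi(Z)^2\le m^{-3}\). Put
\[
\widehat\xi_m=mN_m^{-1/2}\sum_{k\le N_m}\big(\varphi(\zeta_{m,k})-E\varphi(Z)\big).
\]
Taylor's formula gives \(E(\widehat\xi_m-\xi_{0,*})^2\le2/m\) when \(N_m\) is large. But \(\widehat\xi_m\) is a function of \(X_m\), and \(\xi_{0,*}\) is a function of \(X_0\). Letting \(m\to\infty\) gives \(\alpha(n)=1/4\) for all \(n\).

**Application.** Let \(Y_t=m(X_t)+\varepsilon_t\), where the \(\varepsilon_t\) are i.i.d. and independent of \(\{X_t\}\). The kernel M-estimator \(m_n(x)\) is a zero, or a point of sign change, of
\[
H_n(s)=\sum_{t=1}^nK(\|X_t-x\|/h)\,\psi(Y_t-s).
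\]
Assume the following:

- \(c1_{[0,1]}\le K\le C1_{[0,1]}\);
- \(\psi\) is nondecreasing, \(E\psi(\varepsilon_1+u)^2<\infty\) for small \(|u|\), and \(E\psi(\varepsilon_1+u)=\lambda_1u+o(u)\) with \(\lambda_1>0\);
- \(|m(z)-m(x)|\le C_0\|z-x\|^\beta\) near \(x\), for some \(\beta>0\);
- the hypotheses of Theorem 1 hold, and \(\sum_k\lambda(2^k)<\infty\).

Write \(\phi(h)=P(\|X_1-x\|\le h)\). If \(h\to0\) and \(n\phi(h)\to\infty\), then
\[
m_n(x)-m(x)=O_P\big(h^\beta+(n\phi(h))^{-1/2}\big).
\]
No joint small ball condition is needed, and any polynomial decay of \(\lambda(n)\) is enough.

Indeed, adjoining an independent i.i.d. sequence does not change \(\rho(n)\) (see Bradley, 2005). When \(\sum\rho(2^k)<\infty\), the variance of a stationary sum of \(n\) terms is at most \(Cn\) times the variance of one term (Peligrad, 1982). Thus \(\mathrm{Var}\,H_n(s)\le Cn\phi(h)\) for \(s\) near \(m(x)\). For \(u=2C_0h^\beta+T(n\phi(h))^{-1/2}\) and large \(n\), we have \(\mp EH_n(m(x)\pm u)\ge cn\phi(h)u\). Chebyshev's inequality and the monotonicity of \(H_n\) give \(P(|m_n(x)-m(x)|>u)\le C/T^2\).

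## Appendix

**Lemma 1.** *Let \(f\in\mathcal L\).*

*(a) The function \(d\) is 2-Lipschitz on \(\mathbb R\). It is nondecreasing to the left of \(x_0\) and nonincreasing to the right, and \(d(x_0)=1\). Also \(|f'|\le f/d\) a.e. on the support, and \(f(x')\le2f(x)\) if \(x'\) is beyond \(x\).*

*(b) For \(x\) in the interior of the support, \(P(d(\xi)\le s\mid\xi\text{ is beyond }x)\le2s/d(x)\). In particular, \(N(s)\le2s\).*

*(c) \(N(s)\le s^2J(s)\) for \(s\le1\), and \(J(qs)\le5J(s)/q\) for \(s>0\) and \(0<q\le1\).*

*(d) Under A3, \(sE[1/d(\xi);d(\xi)\le s]\le\ell P(d(\xi)\le s)\) for \(s\le1\). This remains true when both events are restricted to one side of \(x_0\).*

**Proof.** Both \(F\) and \(1-F\) are log-concave (Prékopa, 1973). So \(f/F\) is nonincreasing and \(f/(1-F)\) is nondecreasing. This gives the monotonicity of \(d\), and also \(-f/(1-F)\le f'/f\le f/F\). Hence \(|f'|\le f/d\) and \(|d'|\le2\).

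For \(x'\ge x\ge x_0\) we have \(f(x')\le f(x)F(x')/F(x)\le2f(x)\), and the left side is symmetric. It follows that \(d\) tends to zero at finite endpoints. This proves (a).

In (b) we may assume \(s<d(x)\). Unless it is null, the event in question says that \(\xi\) is beyond a point \(x'\) with \(d(x')=s\). Its conditional probability is \(sf(x')/(d(x)f(x))\le2s/d(x)\). Applying A3 at such a point proves (d).

The first part of (c) is immediate. For \(u\le s\le1\), (b) gives \(N(u)\le2uN(s)/s\). Therefore
\[
J(qs)-J(s)=2\int_{qs}^sN(u)u^{-3}\,du\le\frac{4N(s)}{qs^2}\le\frac{4J(s)}q.
\]
For \(s>1\), use \(J(qs)\le J(q)\le5/q\). □

**Lemma 2.** *Let \(Z\) have a density \(\mu\) that is positive and locally Lipschitz on an open interval and zero elsewhere. Let \(\sigma:\mathbb R\to[0,1]\) be 2-Lipschitz and positive exactly on that interval, and suppose \(|\mu'|\le11\mu/\sigma\) there. Let \(x>0\).*

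*Then \(Z\) can be coupled with a discrete label \(S\) such that, given \(S\), it has an absolutely continuous density on \(\mathbb R\) with finite Fisher information \(I=I(S)\). Moreover, there is \(\omega=\omega(S)\in\{0\}\cup[1,\infty)\) such that, for \(0<q\le1\),*
\[
E\omega\le2xE[\sigma(Z)^{-1};\sigma(Z)\le2x],\qquad E\frac I{(1+q\omega)^2}\le CE(\sigma(Z)+qx)^{-2}.
\]

**Proof.** Take a smooth function \(\vartheta\), supported in \([-1,1]\), with \(\sum_{m\in\mathbb Z}\vartheta(u-m)^2=1\). Let
\[
P(S=2^m\mid Z)=\vartheta(\log_2\sigma(Z)-m)^2.
\]
Then \(\sigma(Z)/2\le S\le2\sigma(Z)\). The function \(\mu_m=\mu\,\vartheta(\log_2\sigma-m)^2\) is locally Lipschitz on \(\mathbb R\), and
\[
P(S=2^m)\,I(2^m)=4\int\big((\sqrt{\mu_m})'\big)^2\le CE\big[\sigma(Z)^{-2};\ \sigma(Z)/2\le2^m\le2\sigma(Z)\big].
\]
Put \(\omega=(x/S)1_{\{S\le x\}}\). The first inequality is immediate. For the second, use \(S(1+q\omega)\ge(S+qx)/2\) and sum over \(m\). Each value of \(Z\) is counted at most three times. □

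**Lemma 3.** *Let \(a_i\) be finitely many unit vectors in a Euclidean space, and let \(c_i\in\mathbb R\), \(p_i>0\) and \(\eta>0\). Let \((\omega_i,I_i)\) be independent pairs, with \(\omega_i\in\{0\}\cup[1,\infty)\) and \(I_i\ge0\). Suppose that*
\[
E\omega_i\le\eta p_i,\qquad E\frac{I_i}{(1+q\omega_i)^2}\le\frac{p_i}q\quad(0<q\le1),\qquad\eta\Big\|\sum_ip_i\,a_i\otimes a_i\Big\|\le\frac18.
\]
*Let \(y\) minimize \(|y|^2+\sum_i\omega_i(c_i-\langle a_i,y\rangle)^2\). Then*
\[
E\sum_iI_i(c_i-\langle a_i,y\rangle)^2\le14\sum_ip_ic_i^2.
\]

**Proof.** Write \(r_i=c_i-\langle a_i,y\rangle\). A superscript \((l)\) means that \(\omega_l\) has been set to zero. Put
\[
R_l=\Big(\mathrm{Id}+\sum_{i\ne l}\omega_i\,a_i\otimes a_i\Big)^{-1},\qquad q_l=\langle a_l,R_la_l\rangle\in(0,1],\qquad Z_l=\frac{(r_l^{(l)})^2}{q_l}.
\]
These quantities are independent of \((\omega_l,I_l)\). The normal equations give \(y-y^{(l)}=\omega_lr_lR_la_l\). Since \(|R_la_l|^2\le q_l\),
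\[
r_l=\frac{r_l^{(l)}}{1+\omega_lq_l},\qquad|y-y^{(l)}|^2\le Z_l. \tag{A.1}
\]
In particular \(EI_lr_l^2\le p_lEZ_l\). It remains to bound \(T=\sum_lp_lEZ_l\). By truncating the \(\omega_i\) and using Fatou's lemma, we may assume \(T<\infty\).

We have \(P(\omega_l>0)\le\eta p_l\le1/8\). Therefore
\[
E\varphi^{(l)}\le2E\varphi\quad\text{for every nonnegative function }\varphi\text{ of the weights.} \tag{A.2}
\]
Let \(\gamma_{il}=\langle a_i,a_l\rangle^2\), so that \(\eta\sum_lp_l\gamma_{il}\le1/8\). The Cauchy–Schwarz inequality gives
\[
1/q_i\le\langle a_i,R_i^{-1}a_i\rangle=1+\sum_{l\ne i}\omega_l\gamma_{il}.
\]
By (A.2),
\[
EZ_i\le2Er_i^2+2\sum_{l\ne i}\gamma_{il}E[\omega_lr_i^2].
\]
By (A.1), \(r_i^2\le2(r_i^{(l)})^2+2Z_l\), and the right side is independent of \(\omega_l\). Using (A.2) again, \(E[\omega_lr_i^2]\le\eta p_l(4Er_i^2+2EZ_l)\). Consequently,
\[
EZ_i\le3Er_i^2+4\eta\sum_l\gamma_{il}p_lEZ_l.
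\]
Multiplying by \(p_i\) and summing gives \(T\le3\sum_ip_iEr_i^2+T/2\).

Finally, comparing the minimizer with the vector 0 gives \(|y|^2\le\sum_i\omega_ic_i^2\). Hence
\[
T\le6\sum_ip_iEr_i^2\le12\sum_ip_ic_i^2+\frac{12}{8\eta}E|y|^2\le14\sum_ip_ic_i^2.\qquad\square
\]
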